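# On Consistency and the Price of Feedback for Bounded Sets of Linear Time Invariant Predictors

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

Prediction error identification is studied for an arbitrary set of linear time invariant predictors with one output and uniformly bounded impulse response energy. The true system belongs to the set, and no parametrization is assumed. The predictions are consistent w.p.1 under every feedback of bounded power, for innovations with bounded conditional fourth moments, if and only if the first $N$ impulse response coefficients form a set of Gaussian width $o(\sqrt N)$.

For Gaussian innovations and models with memory at most $N/2$, the minimax prediction error under feedback is at most a constant times $(r+1/N)\log N$, where $r$ is the minimax error in the least favourable open loop experiment. The bound is achieved by minimizing the prediction error over a finite subset of the models. Explicit regulators show that no identification method can avoid the logarithm.

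## 1. INTRODUCTION.

Data for identification are often collected while a regulator is running. The input then depends on past disturbances, and it must be asked whether a model set that is adequate in open loop remains so.

Ljung (1974), cited below as [L], gave an affirmative answer in two cases. One is that of finitely many models [L, Theorem 4.1]. The other is that of a compact, finite dimensional, differentiable parametrization [L, Theorem 5.1]. For linear predictors it suffices that the derivative filters are uniformly exponentially stable and the signals have bounded power [L, Lemma 5.1]. This report determines how far these results extend for time invariant linear predictors.

Later work has mostly assumed a particular structure for the model set. Ljung (1999, Chapter 8) treats uniformly stable parametric families, and Stamouli-Ziemann-Pappas (2024) obtain finite sample rates for parametric predictors. For linear regressions, Lai-Wei (1982) bound the accumulated error under feedback by a multiple of $\log N$. Logarithmic lower bounds for regression with freely and adaptively chosen covariates are given by Khamaru et al. (2021) and, in continuous time, by Lattimore (2023).

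For general sets of regression functions, van de Geer-Wegkamp (1996) characterize consistency with a fixed design by entropy conditions. Such results need not survive feedback, since uniform laws of large numbers for martingales require strictly stronger conditions than those for independent data, see Rakhlin-Sridharan-Tewari (2015). Bounds for dependent data, such as those of Ziemann-Sandberg-Matni (2022), therefore assume a bound on the entropy in a supremum norm.

Here it is shown that for bounded sets of linear time invariant predictors the required entropy bound follows from the open loop behaviour. This gives three results.

- Theorem 5.1 is a necessary and sufficient condition for consistency under feedback. It is the same as the condition for consistency in all open loop experiments.
- Theorem 5.2 extends the logarithmic bound from linear regressions to every such model set, for Gaussian innovations and up to a term that measures memory beyond $N/2$.
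- Theorem 5.3 shows that the logarithm is unavoidable, even when the regulator is known.

The closest predecessor of the main proof is the supremum norm entropy estimate of Rudelson-Vershynin (2006); see Aiyer et al. (2026) for later developments. That estimate contains a factor $\log^{1+\varepsilon}$ and uses the shattering dimension, whereas an open loop error bound directly controls only local entropy. A localized version of their counting argument is developed here, and it loses a single logarithm.

Chapters 2 and 3 define the problem. Chapter 4 treats finite model sets, Chapter 5 contains the main results, and Chapter 6 gives examples. The theorems are proved in the appendix.

## 2. SYSTEMS, MODELS AND IDENTIFICATION METHODS.

### 2.1. System Description.

Let $u(t)\in\mathbb R^p$, $t\ge0$, be the input. A sequence $G=(g_k)_{k\ge1}$ in $\mathbb R^p$ defines the scalar prediction

$$(Gu)(t)=\sum_{k=1}^{t}g_k^Tu(t-k).$$

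We also write $G(z)=\sum g_kz^k$ and $\|G\|_2^2=\sum|g_k|^2$. The system is

$$y(t)=(G_0u)(t)+e(t).\tag{2.1}$$

For a record of length $N$, the norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean. They are taken over $1\le t\le N$ for outputs and over $0\le t<N$ for inputs.

An experiment is called *admissible* if $u$ and $e$ are adapted to an increasing family of $\sigma$-algebras $\mathcal Y_t$ and, for some constant $C_e$,

$$E[e(t)|\mathcal Y_{t-1}]=0,\qquad E[e(t)^4|\mathcal Y_{t-1}]\le C_e,\qquad \limsup_{N\to\infty}\frac{\|u\|^2}{N}<\infty\quad\text{w.p.1}.\tag{2.2}$$

The feedback may thus be nonlinear, time varying or adaptive.

Remark. One component of $u$ may be $y$ itself. Then (2.1) covers the time invariant, single output predictors of [L, Lemma 5.1] with zero initial conditions, and the power condition in (2.2) is condition (5.14) of [L].

### 2.2. Models.

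A *model set* is any nonempty set $\mathcal M$ of sequences such that, for some $0<B<\infty$,

$$\|G\|_2\le B\quad\text{for all }G\in\mathcal M.\tag{2.3}$$

It is always assumed that $G_0\in\mathcal M$. The size of $\mathcal M$ is measured by the Gaussian width

$$w_N=E\sup_{G\in\mathcal M}\sum_{k=1}^Ng_k^T\gamma_k,\tag{2.4}$$

where the $\gamma_k$ are independent $N(0,I_p)$. Its memory is measured by

$$\delta_N=\sup_{G\in\mathcal M}\sum_{N/2<k\le N}|g_k|.\tag{2.5}$$

### 2.3. Identification Criteria.

Put $V_N(G)=\|y-Gu\|^2/N$. A sequence $\hat G_N\in\mathcal M$ is a sequence of *prediction error estimates* if $V_N(\hat G_N)-\inf_{\mathcal M}V_N\to0$. With $f_G=(G-G_0)u$,

$$N[V_N(G)-V_N(G_0)]=\|f_G\|^2-2\langle e,f_G\rangle.\tag{2.6}$$

## 3. CONSISTENCY AND ACCURACY.

No excitation is assumed, so a model is judged by its predictions along the experiment:

$$D_N(G)=\frac1N\|(G-G_0)u\|^2.\tag{3.1}$$

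This is the quantity that defines the limit set in [L, Theorem 5.1]. The estimates are *consistent* if $D_N(\hat G_N)\to0$ w.p.1.

To discuss accuracy, let the $e(t)$ be independent $N(0,1)$ and fix $N$. A *regulator* $\mathcal X$ computes $u(t)$ measurably from $y(1),\dots,y(t)$, with $\|u\|^2\le N$ for every output record. A *method* is any measurable map from the data to a sequence $\hat G$, not necessarily in $\mathcal M$. Define

$$r_N^{\rm cl}=\sup_{\mathcal X}\ \inf_{\hat G}\ \sup_{G_0\in\mathcal M}ED_N(\hat G).\tag{3.2}$$

Define $r_N^{\rm ol}$ in the same way, with the first supremum restricted to deterministic inputs. Clearly $r_N^{\rm ol}\le r_N^{\rm cl}$. In (3.2) the method may depend on the regulator. The upper bounds below do not use this freedom.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless otherwise stated.

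## 4. FINITE MODEL SETS.

A finite set $\mathcal M_F\subset\mathcal M$ is a *$\tau$-net* for the record length $N$ if each $G\in\mathcal M$ has a $G'\in\mathcal M_F$ with

$$\|(G-G')u\|\le\tau\|u\|\quad\text{for all }u.$$

The following two lemmas are standard in substance.

**Lemma 4.1.** Let $\hat G$ minimize $V_N$ over a $\tau$-net $\mathcal M_F$. With independent $N(0,1)$ innovations, for every regulator and every $G_0\in\mathcal M$,

$$ED_N(\hat G)\le2\tau^2+8N^{-1}\log|\mathcal M_F|.$$

Proof. For fixed $G$ the sequence $f_G$ is predictable, so $\exp(\langle e,f_G\rangle/2-\|f_G\|^2/8)$ has mean one. Jensen's inequality gives

$$E\big[2\langle e,f_{\hat G}\rangle-\|f_{\hat G}\|^2/2\big]\le4\log|\mathcal M_F|.$$

Comparing $\hat G$ in (2.6) with the net point belonging to $G_0$ gives $E[\|f_{\hat G}\|^2-2\langle e,f_{\hat G}\rangle]\le N\tau^2$. Add the two inequalities. □

**Lemma 4.2.** Let $u$ be deterministic with $\|u\|^2\le N$. Suppose that $G_1,\dots,G_K\in\mathcal M$ satisfy

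$$a\le N^{-1/2}\|(G_i-G_l)u\|\le b,\qquad i\ne l,$$

where $a^2>8r_N^{\rm ol}$. Then $\log K\le Nb^2+2$.

Proof. The Kullback-Leibler divergences between the $K$ output distributions are at most $Nb^2/2$. By Fano's inequality, every decision rule has average error probability at least $1-(Nb^2/2+\log2)/\log K$. If $\log K>Nb^2+2$, this exceeds $1/2$. Deciding for the model nearest to $\hat G$ then shows that every method has maximal risk at least $a^2/8$, a contradiction. □

## 5. GENERAL MODEL SETS.

### 5.1. Main Results.

**Theorem 5.1.** For a model set satisfying (2.3), the following are equivalent.

(a) $w_N/\sqrt N\to0$.

(b) Prediction error estimates are consistent for every $G_0\in\mathcal M$ and every admissible experiment.

(c) $r_N^{\rm cl}\to0$.

(d) $r_N^{\rm ol}\to0$.

If (a) fails, there is a deterministic input of bounded power with the following property. For independent $N(0,1)$ innovations and every $G_0\in\mathcal M$, w.p.1 all sequences of prediction error estimates have $\limsup D_N(\hat G_N)>0$.

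The necessity statements require that all $p$ input components can be chosen freely. Sufficiency also covers the case where one of them is $y$.

**Theorem 5.2.** There are an absolute constant $N_0$ and a constant $C$, depending only on $p$, with the following property. Let $\mathcal M$ satisfy (2.3), let $N\ge\max(N_0,B^2)$, and put

$$\bar r=r_N^{\rm ol}+\delta_N^2+1/N.$$

Then $\mathcal M$ has a $\tau$-net $\mathcal M_F$ with

$$\tau^2\le C\bar r\log N,\qquad\log|\mathcal M_F|\le CN\bar r\log N.\tag{5.1}$$

For independent $N(0,1)$ innovations, the minimizer of $V_N$ over $\mathcal M_F$ has $ED_N\le C\bar r\log N$ for every regulator and every $G_0\in\mathcal M$. In particular,

$$r_N^{\rm cl}\le C\,(r_N^{\rm ol}+\delta_N^2+1/N)\log N.\tag{5.2}$$

The term $\delta_N^2$ vanishes for impulse responses of length at most $N/2$. It is $O(1/N)$ if $\sum\sqrt k\,|g_k|$ is bounded on $\mathcal M$, and hence for all uniformly exponentially stable model sets.

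### 5.2. Sharpness.

**Theorem 5.3.** There are absolute constants $c,C$ such that the following hold for every integer $n\ge1$.

(i) Let $p=2$ and $N\ge Cn$. Let $\mathcal M$ consist of all impulse responses of length $2n$ with $\|G\|_2\le1$. Then $\delta_N=0$ and

$$r_N^{\rm ol}\le\frac{4n}N,\qquad r_N^{\rm cl}\ge c\,\frac nN\log\frac Nn.$$

(ii) Let $p=1$ and $N\ge Cn^2$. There is a model set, depending on $n$ and $N$, with $B=1$, $\delta_N=0$ and

$$r_N^{\rm ol}\le\frac{3n}N,\qquad r_N^{\rm cl}\ge c\,\frac nN\log\frac N{n^2}.$$

Taking $n=\lfloor N^{1-s}\rfloor$ and using Theorem 5.2 gives the price of feedback up to constants.

**Corollary.** Fix $p$ and $s$, where $0<s\le1$ if $p\ge2$, and $1/2<s\le1$ if $p=1$. Among model sets with $B=1$, $\delta_N=0$ and $r_N^{\rm ol}\le4N^{-s}$, the supremum of $r_N^{\rm cl}$ has exact order $N^{-s}\log N$ as $N\to\infty$.

## 6. EXAMPLES.

**Example 6.1 - Compact sets.** If the vectors $(g_1,\dots,g_N)$ can be approximated within $\varepsilon$ by $K$ of them, the usual bound for a maximum of Gaussian variables gives

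$$w_N\le\varepsilon\sqrt{pN}+B\sqrt{2\log K}.\tag{6.1}$$

Every compact subset of $\ell^2$ therefore satisfies (a). This includes the infinite dimensional set $|g_k|\le k^{-3/4}$, which contains filters of infinite gain.

**Example 6.2 - Difference equations without a stability margin.** Let $\mathcal M$ consist of all rational predictors of order at most $n$ with $\|G\|_2\le B$. Poles may be arbitrarily close to the unit circle.

The entries of $g_1,\dots,g_N$ are polynomials of degree at most $N$ in a fixed number $q$ of coefficients. By Warren's (1968) bound, $m\ge q$ such polynomials have at most $(CNm/q)^q$ sign patterns. Compare each entry with the points of a grid of spacing $1/N$ covering $[-B,B]$. Then (6.1) holds with $\varepsilon=\sqrt{p/N}$ and $K$ polynomial in $N$. Hence $w_N=O(\sqrt{\log N})$, and the estimates are consistent under all admissible feedback.

**Example 6.3 - Two notions of bounded gain.** Let $p=1$. The set $\sum|g_k|\le1$ has $w_N=O(\sqrt{\log N})$, and so gives consistency.

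The set $\sup_{|z|<1}|G(z)|\le1$ does not. Take $N=2n-1$, $\phi_k=1-|k-n|/n$ and $Q(z)=\sum_{k=1}^N\phi_k\gamma_kz^k$. Let $g_k$, $k\le N$, be $\phi_k$ times the $k$th Fourier coefficient of $Q/|Q|$. These numbers are real. The polynomial $G$ is the convolution of $Q/|Q|$ with a modulated Fejér kernel, so it belongs to the set. Moreover,

$$E\sum g_k\gamma_k=\frac1{2\pi}\int_{-\pi}^{\pi}E|Q(e^{i\omega})|\,d\omega\ge c\sqrt N.$$

Thus (a) fails.

## 7. CONCLUSIONS.

For bounded sets of linear time invariant predictors, the structural assumptions of [L] can be replaced by $w_N=o(\sqrt N)$, and with freely chosen inputs by nothing weaker. For Gaussian innovations and memory at most $N/2$, the worst case loss of accuracy caused by feedback is a factor of order $\log N$.

Theorem 5.2 concerns a finite subset of $\mathcal M$ that depends on $N$. It does not assert the same rate for the minimizer over all of $\mathcal M$, and its constants are very large. Two questions are not decided here: whether $\delta_N$ can be removed from (5.2), and whether the corollary holds for one input when $s\le1/2$.

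## APPENDIX. PROOFS OF THE THEOREMS.

Nets need only be constructed for $p=1$. To see this, let $\mathcal M^{(i)}$ be the set of $i$th components of the models. Its width satisfies $w_N^{(i)}\le w_N\le\sum_lw_N^{(l)}$. Its memory term is at most $\delta_N$, and its open loop risk is at most $r_N^{\rm ol}$, since the other inputs may be set to zero.

Given a $\tau$-net for each $\mathcal M^{(i)}$, classify the models in $\mathcal M$ by their $p$ net points and choose one model in each nonempty class. This is a $2\sqrt p\,\tau$-net, whose size is at most the product of the $p$ sizes.

### A.1. Proof of Theorem 5.1.

**Small nets.** Assume (a). We show that for each $\tau>0$ there are $\tau$-nets of size $e^{o(N)}$. Take $p=1$, fix $\lambda>0$, and put $\varepsilon=\tau/\lambda$.

Sudakov's inequality states that a set of Gaussian width $w$ can be covered by $\exp(Cw^2/\varepsilon^2)$ Euclidean balls of radius $\varepsilon$. The vectors $(g_1,\dots,g_N)$ are thus covered by $e^{o(N)}$ such balls. We subdivide each ball by the usual count for covering a ball by cubes, cf. Schütt (1984).

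Subtract the centre, pad with zeros, and take the discrete Fourier transform of length $2N$. Its squared norm is at most $2N\varepsilon^2$. Divide the real and imaginary parts by $\tau$ and round towards zero. The result is a vector $m\in\mathbb Z^{4N}$ with

$$\sum|m_i|\le\sum m_i^2\le2N/\lambda^2.$$

The number of such vectors is at most

$$e^{2N/\lambda}\Big(\sum_{l\in\mathbb Z}e^{-\lambda|l|}\Big)^{4N}.\tag{A.1}$$

Two models with the same ball and the same $m$ have transforms that differ by at most $3\tau$ at each frequency. Linear and circular convolution agree on the record, so $\|(G-G')u\|\le3\tau\|u\|$. The logarithm of (A.1), divided by $N$, tends to zero as $\lambda\to\infty$. Since $\tau$ is arbitrary, the claim follows.

Lemma 4.1 now gives (a)⇒(c), and (c)⇒(d) is immediate.

**(a) implies (b).** Fix $K,\tau>0$ and write $e=e'+e''$, where

$$e'(t)=e(t)1_{\{|e(t)|\le K\}}-E[e(t)1_{\{|e(t)|\le K\}}|\mathcal Y_{t-1}].$$

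The conditional variance of $e''(t)$ is at most $C_e/K^2$, and its conditional fourth moment is bounded. The martingale strong law gives

$$\limsup\|e''\|^2/N\le C_e/K^2\quad\text{w.p.1}.$$

Given $\mathcal Y_{t-1}$, the variable $e'(t)$ has mean zero and lies in an interval of length $2K$. By Hoeffding's lemma, $\exp(\lambda\langle e',f_G\rangle-\lambda^2K^2\|f_G\|^2/2)$ has mean at most one. With $\lambda=1/(4K^2)$,

$$P\big(\langle e',f_G\rangle>\|f_G\|^2/8+\tau N\big)\le e^{-\tau N/(4K^2)}.$$

By the Borel-Cantelli lemma, w.p.1 this event eventually occurs at no point of the small $\tau$-nets.

For any $G$, with net point $G'$, we have $\|f_G-f_{G'}\|\le\tau\|u\|$. Also $\langle e'',f_G\rangle\le\|f_G\|^2/8+2\|e''\|^2$. Hence eventually, for all $G\in\mathcal M$,

$$\langle e,f_G\rangle\le\tfrac38\|f_G\|^2+\tau N+\tfrac14\tau^2\|u\|^2+2K\tau\sqrt N\|u\|+2\|e''\|^2.$$

Insert this in (2.6). Let $N\to\infty$, and then $\tau\to0$ and $K\to\infty$ in that order, along countable sequences. This gives

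$$\limsup_{N\to\infty}\ \sup_{G\in\mathcal M}\big[\tfrac14D_N(G)-V_N(G)+V_N(G_0)\big]\le0\quad\text{w.p.1},$$

which implies (b).

**Necessity.** Suppose (a) fails. For some input component and some $\kappa>0$, the width is at least $\kappa\sqrt N$ for infinitely many $N$. Use only that component, and put $a=\min(1,\kappa/(8B^2))$.

For such an $N$, choose a maximal $\kappa/2$-separated set of the vectors $(g_1,\dots,g_N)$. By (6.1), its size satisfies $\log K\ge\kappa^2N/(8B^2)$. Apply the single impulse $u(0)=a\sqrt N$. The distances in Lemma 4.2 lie between $a\kappa/2$ and $2aB$, and $4a^2B^2\le\kappa^2/(16B^2)$. For large $N$ the lemma therefore forces $r_N^{\rm ol}\ge a^2\kappa^2/32$. Thus (d) fails.

Next choose such lengths $N_i$ with $N_{i+1}>2N_i$ and $\sum_{l<i}\sqrt{N_l}=o(\sqrt{N_i})$. Put $u(N_i)=a\sqrt{N_i}$, and $u(t)=0$ at all other times. This input has bounded power. Write $g^0_k$ for the coefficients of $G_0$, and let

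$$Z_i=\sup_{G\in\mathcal M}\sum_{k=1}^{N_i}(g_k-g_k^0)\,e(N_i+k).$$

Its mean is at least $\kappa\sqrt{N_i}$. It is a $2B$-Lipschitz function of independent $N(0,1)$ variables, so its variance is at most $4B^2$. By Chebyshev's inequality and the Borel-Cantelli lemma, $Z_i\ge\frac34\kappa\sqrt{N_i}$ eventually, w.p.1.

Consider the record length $N=2N_i$. The earlier impulses contribute $o(\sqrt{N_i})$ in norm to $f_G$, uniformly in $G$, and $\|e\|^2/N\to1$. By (2.6),

$$N[\inf_{\mathcal M}V_N-V_N(G_0)]\le\big(4a^2B^2-\tfrac32a\kappa+o(1)\big)N_i\le(-a\kappa+o(1))N_i.$$

On the other hand, (2.6) gives $N[V_N(G_0)-V_N(\hat G_N)]\le2\|e\|\,\|f_{\hat G_N}\|$. Hence $\limsup D_N(\hat G_N)\ge a^2\kappa^2/16$. This proves the last assertion of the theorem and shows that (b) fails. □

### A.2. Proof of Theorem 5.2.

By Lemma 4.1 it suffices to prove (5.1) for $p=1$. The idea is that too many models, well separated in frequency response, would contain a large cube. A suitable open loop input would make that cube contradict Lemma 4.2.

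Put

$$\eta=16\sqrt{\bar r},\qquad H=N\eta^2\ge256,\qquad L=\lceil5\log_2N\rceil.$$

Let $\mathcal P$ be the set of polynomials $x(z)=\sum_{k\le N/2}g_kz^k$, $G\in\mathcal M$. Their maximum moduli on the unit circle satisfy $\|x\|_\infty\le B\sqrt N\le N$.

**Step 1. Consequences of the open loop risk.** For deterministic $u$ with $\|u\|^2\le N$, put $d_u(x,x')=\|(x-x')u\|/\sqrt N$. Restoring the omitted coefficients changes this distance by at most $2\delta_N\le\eta/8$. Lemma 4.2 therefore gives, for $\Lambda\ge1$:

$$\text{if }K\text{ points of }\mathcal P\text{ have mutual }d_u\text{-distances in }[\eta/2,\Lambda\eta],\text{ then }\log K\le5\Lambda^2H.\tag{A.2}$$

For $s\ge\eta$, apply (A.2) to the input $\eta u/s$. It follows that a $d_u$-ball of radius $2s$ in $\mathcal P$ is covered by at most $e^{80H}$ balls of radius $s$. The diameter of $\mathcal P$ is at most $2N$. Repeated halving, as in Yang-Barron (1999), gives:

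$$\mathcal P\text{ is covered by at most }e^{CHL}\ d_u\text{-balls of radius }\eta\text{ with centres in }\mathcal P.\tag{A.3}$$

**Step 2. Narrow band inputs.** Let $b=\lfloor N/(2L)\rfloor$, and choose $N_0$ so that $b\ge\max(2,N/(4L))$. Define

$$\varphi(\omega)=\Big|\frac1b\sum_{k=0}^{b-1}e^{ik\omega}\Big|^2,\qquad\beta=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi^L\,d\omega,\qquad\Phi=\varphi^L/\beta.$$

For $\omega_j=2\pi j/(4N)$, $1\le j\le4N$, put

$$d_j(x,x')^2=\frac1{2\pi}\int_{-\pi}^{\pi}|(x-x')(e^{i\omega})|^2\,\Phi(\omega-\omega_j)\,d\omega.$$

Write $\mathcal B_j(x,R)$ for the closed $d_j$-ball in $\mathcal P$.

**Lemma A.1.**

(i) If $a_j\ge0$ and $\sum a_j\le1$, there is a deterministic $u$ with $\|u\|^2\le N$ and $d_u^2=\sum a_jd_j^2$.

(ii) $\|x-x'\|_\infty\le CL^{1/4}\max_jd_j(x,x')$.

(iii) If $R\ge\eta/2$ and $\lambda\ge1$, a ball $\mathcal B_j(x,\lambda R)$ contains at most $(5\lambda)^{70L}$ points with mutual $d_j$-distances greater than $R$.

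Proof. (i) The function $\frac N2\sum a_j[\Phi(\omega-\omega_j)+\Phi(\omega+\omega_j)]$ is an even, nonnegative trigonometric polynomial of degree less than $N/2$. By the Fejér-Riesz theorem it equals $|U(e^{i\omega})|^2$ for a real polynomial $U$ of degree less than $N/2$. Use the coefficients of $U$ as input. The entire response $(x-x')U$ falls within the record, and $|x-x'|^2$ is even in $\omega$. Parseval's formula gives (i).

(ii) We have $\varphi(\omega)=b^{-2}\sum_{k,l}\cos(k-l)\omega$, and $\cos\theta\le1-2\theta^2/\pi^2$ for $|\theta|\le\pi$. Hence

$$\varphi(\omega)\le e^{-b^2\omega^2/40}\quad\text{for }|\omega|\le\pi/b.$$

For $\pi/b\le|\omega|\le\pi$ we have $\varphi\le(b\sin\frac\pi{2b})^{-2}\le1/2$. Consequently

$$\beta\le C/(b\sqrt L)+2^{-L}\le C\sqrt L/N.$$

Bernstein's inequality states that $\|T'\|_\infty\le m\|T\|_\infty$ for a trigonometric polynomial $T$ of degree $m$. It gives $\varphi^L\ge1/2$ for $|\omega|\le1/N$. It also gives $|x-x'|\ge\|x-x'\|_\infty/2$ within $1/N$ of a maximum point. Some $\omega_j$ is within $1/N$ of that point, so both bounds apply on an interval of length $1/N$. Thus

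$$d_j(x,x')^2\ge\|x-x'\|_\infty^2/(16\pi N\beta),$$

and (ii) follows.

(iii) The preceding bounds show that $\beta\ge1/(2\pi N)$. Hence $\Phi(\omega-\omega_j)\le2\pi N^{-4}$ outside the arc $|\omega-\omega_j|\le\pi/b$.

Let $q=35L$. Let $W_j$ be the space of functions that vanish outside this arc and are complex polynomials in $\omega-\omega_j$ of degree less than $q$ on it. Its real dimension is $70L$. On the arc, the Taylor remainder of $x\in\mathcal P$ is at most

$$N\,\frac{(\pi N/(2b))^q}{q!}\le N\Big(\frac{2\pi eL}{q}\Big)^q\le N2^{-q}.$$

Every $x\in\mathcal P$ is therefore within $3/N\le R/4$ of $W_j$ in the weighted $L^2$ norm. The orthogonal projections of the separated points onto $W_j$ are $R/2$-separated and lie in a ball of radius $\lambda R$. Comparison of volumes bounds their number by $(1+4\lambda)^{70L}$. □

**Step 3. Splitting a separated set.** Put $R_k=16^k\eta$, $k\ge0$. For each $j,k$, fix a maximal set $\mathcal C_{jk}\subset\mathcal P$ with mutual $d_j$-distances greater than $R_k$. Every point of $\mathcal P$ is within $R_k$ of $\mathcal C_{jk}$.

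A *test* with index $(j,k)$ is an unordered pair of subsets of $\mathcal P$ of one of two types:

- Type I: $\mathcal B_j(c,2R_k)$ and $\mathcal B_j(c',2R_k)$, where $c,c'\in\mathcal C_{jk}$ and $d_j(c,c')\ge6R_k$.
- Type II: $\mathcal B_j(c,2R_k)$ and $\{x:15R_k<d_j(x,c)\le257R_k\}$, where $c\in\mathcal C_{jk}$.

Put $\rho=d_j(c,c')-4R_k$ for type I and $\rho=13R_k$ for type II. In either case $\rho\ge R_k\ge\eta$, and

$$\text{the two sets are at }d_j\text{-distance at least }\rho,\text{ and their union has diameter at most }40\rho.\tag{A.4}$$

Let $\gamma=16^{12}$ and $\alpha=\gamma+1$. Call $A\subset\mathcal P$ *separated* if its distinct points satisfy $\max_jd_j>C_1L^{1/4}\eta$. The absolute constant $C_1$ is chosen in the next proof.

**Lemma A.2.** Let $A$ be finite and separated, with $|A|\ge2$. There are $m\ge2$ sets $Z_1,\dots,Z_m$, each meeting $A$, such that any two form a test and

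$$\sum_i|A\cap Z_i|^{1/\alpha}\ge|A|^{1/\alpha}.$$

The first half of the proof uses ratios of ball measures, in the spirit of Mendel-Naor (2007). The second half adapts Lemma 3.3 of Rudelson-Vershynin (2006) to geometrically increasing radii.

Proof. Suppose that no such sets exist. Fix $j$, and let $X$ have the uniform distribution $P$ on $A$. Put

$$\mu_x(R)=P(\mathcal B_j(x,R)),\qquad h_k=-E\log\mu_X(R_k).$$

*A ball with half the mass.* Fix $k$. Among the remaining points of $A$, repeatedly select a point $x_i$ with largest $\mu_x(R_k)$, and remove the set $S_i$ of remaining points within $8R_k$ of it. For $x\in S_i$ we have $\mu_{x_i}(R_k)\ge\mu_x(R_k)$ and $P(S_i)\le\mu_x(R_{k+1})$. By Jensen's inequality,

$$\sum_i\mu_{x_i}(R_k)^{1/\alpha}\ \ge\ E\,\frac{\mu_X(R_k)^{1/\alpha}}{\mu_X(R_{k+1})}\ \ge\ \exp(h_{k+1}-h_k/\alpha).\tag{A.5}$$

Choose $c_i\in\mathcal C_{jk}$ within $R_k$ of $x_i$. The ball $\mathcal B_j(c_i,2R_k)$ contains $\mathcal B_j(x_i,R_k)$, and any two of these larger balls form a test of type I. If the left side of (A.5) exceeded one, there would be at least two of them, and they would satisfy the lemma. Hence $h_{k+1}\le h_k/\alpha$.

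By Lemma A.1(iii), $A$ can be partitioned into at most $e^{CL^2}$ sets of $d_j$-diameter at most $\eta$. Since $h_0$ is at most the entropy of this partition, $h_0\le CL^2$. Thus $h_k\le\log2$ for some $k$ with $\gamma^k\le CL^2$. For this $k$, some $x_0\in A$ has $\mu_{x_0}(R_k)\ge1/2$.

*Decay of the remaining mass.* For $l\ge k$, put $q_l=1-\mu_{x_0}(R_l)\le1/2$. These numbers are eventually zero. Suppose $q_{l+1}>q_l^\gamma$ for some $l\ge k$, and take the largest such $l$. Then $q_{l+2}\le q_{l+1}^\gamma\le q_{l+1}/2$, so

$$P\big(R_{l+1}<d_j(X,x_0)\le R_{l+2}\big)\ge q_{l+1}/2>q_l^\gamma/2\ge q_l^\alpha.$$

The ball $\mathcal B_j(x_0,R_l)$ and this annulus lie in the two sets of a type II test with index $(j,l)$. Since $(1-q_l)^{1/\alpha}+q_l\ge1$, that test would satisfy the lemma. Hence $q_{l+1}\le q_l^\gamma$ for all $l\ge k$, and $q_{k+i}\le2^{-\gamma^i}$.

Take the least $i$ with $\gamma^i\ge L$. Then $q_{k+i}\le2^{-L}<1/(8N)$, and

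$$R_{k+i}=(\gamma^{k+i})^{1/12}\eta\le C_2L^{1/4}\eta,$$

where $C_2$ is absolute and does not depend on $C_1$.

This applies to each of the $4N$ values of $j$. More than half of the points of $A$, and hence at least two, lie in all the resulting balls. With $C_1=2C_2$, this contradicts separation. □

**Step 4. Many shattered families.** A finite family of tests is *shattered* by $A$ if, whenever one set is chosen from each test, the intersection of the chosen sets meets $A$. Let $\Sigma(A)$ be the collection of shattered families, including the empty one. We claim that every finite nonempty separated $A$ satisfies

$$|\Sigma(A)|\ge|A|^{1/\alpha}.\tag{A.6}$$

The induction follows the pattern of Haussler-Long (1995), Alon et al. (1997) and Rudelson-Vershynin (2006). The claim is clear for $|A|=1$. Otherwise take the disjoint sets $Z_i$ of Lemma A.2 and put $A_i=A\cap Z_i$. These are proper, nonempty, separated subsets.

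For $\pi\in\Sigma(A_i)$, let $i_0$ be the least index with $\pi\in\Sigma(A_{i_0})$. Map $(i,\pi)$ to $\pi$ if $i=i_0$. Otherwise map it to $\pi$ together with the test $\{Z_{i_0},Z_i\}$. The image is shattered by $A$.

No family in any $\Sigma(A_l)$ contains a test $\{Z_i,Z_{i'}\}$, because $A_l$ meets only $Z_l$. Therefore $(i,\pi)$ can be recovered from its image. It follows that $|\Sigma(A)|\ge\sum|\Sigma(A_i)|$, and (A.6) follows from the induction hypothesis and Lemma A.2.

**Step 5. Shattered families are small.** Let $v\ge1$ tests be shattered, with indices $(j_i,k_i)$ and numbers $\rho_i$. By Lemma A.1(i), there is an input with

$$d_u^2=\sum_{i=1}^v\frac{\eta^2}{v\rho_i^2}\,d_{j_i}^2.$$

Select a point of $A$ for each of the $2^v$ choices of sets. By (A.4), their mutual $d_u$-distances are at most $40\eta$. Points whose choices differ in at least $v/4$ tests are at distance at least $\eta/2$.

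A Hamming ball of radius $v/4$ contains at most a fraction $e^{-v/8}$ of the binary words of length $v$. There are thus at least $e^{v/8}$ choices that differ pairwise in at least $v/4$ tests. Now (A.2) gives

$$v\le CH.\tag{A.7}$$

**Step 6. Shattered families are few.** We count the shattered families with $v\ge1$ tests. Both sets of each test are nonempty, so $R_{k_i}\le2N$ and $k_i<L$. The indices and types can be chosen in at most $(8NL)^v$ ways.

Given these, fix an input with $d_u^2=v^{-1}\sum d_{j_i}^2$, and fix a cover as in (A.3). Shattering provides a point $x$ that belongs to all the balls $\mathcal B_{j_i}(c_i,2R_{k_i})$. The centres $c_i$ can then be specified in three stages.

1. Specify a centre $\tilde x$ of the cover with $d_u(x,\tilde x)\le\eta$. There are at most $e^{CHL}$ possibilities.
2. Specify the integers $\lambda_i=\lceil d_{j_i}(x,\tilde x)/\eta\rceil$. Their sum is at most $2v$ by Schwarz's inequality, so there are at most $\binom{3v}{v}\le8^v$ possibilities.
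3. Specify each $c_i\in\mathcal C_{j_ik_i}$, which is within $(\lambda_i+2)R_{k_i}$ of $\tilde x$. By Lemma A.1(iii) and the inequality of the means, the number of possibilities is at most

$$\prod_i[5(\lambda_i+2)]^{70L}\le20^{70Lv}.$$

The second centres $c_i'$ are counted in the same way, with $c_i'=c_i$ for type II. Hence at most $e^{C(H+v)L}$ families of size $v$ are shattered. By (A.7), $|\Sigma(A)|\le e^{CHL}$.

**Step 7. Conclusion.** By (A.6), every finite separated set has $\log|A|\le CHL$. Choose one of largest size. By maximality and Lemma A.1(ii), each point of $\mathcal P$ is within $C\sqrt L\,\eta$ of it in the norm $\|\cdot\|_\infty$.

For each of its points choose a corresponding model in $\mathcal M$. The omitted coefficients add at most $2\delta_N\le\eta$ to the operator distance on the record. These models form a $C\sqrt L\,\eta$-net, which proves (5.1). □

### A.3. Proof of Theorem 5.3.

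In both cases $\mathcal M$ will be the unit ball of a linear space, of dimension $4n$ and at most $2n+1$ respectively. Ordinary least squares gives the bounds on $r_N^{\rm ol}$.

For the lower bounds, the regulator runs two copies of the recursion of Schalkwijk-Kailath (1966), with opposite signs, and makes their predictions equal.

**A block experiment.** Let $\sigma=\pm1$ with equal probabilities, and let $\xi,e_0,\dots,e_M$ be $N(0,I_n)$, all independent. Consider

$$y_m=x_m+\sigma v_m+e_m,\qquad x_m=(\sigma\sqrt2)^m\xi,\qquad0\le m\le M.\tag{A.8}$$

Starting from $\hat x_0^\pm=0$, the regulator computes

$$v_m=\tfrac12(\hat x_m^--\hat x_m^+),\qquad\nu_m=y_m-\tfrac12(\hat x_m^++\hat x_m^-),\qquad\hat x_{m+1}^\pm=\pm\sqrt2\,(\hat x_m^\pm+\tfrac12\nu_m).$$

With $\tilde x_m=x_m-\hat x_m^\sigma$, substitution gives

$$\nu_m=\tilde x_m+e_m,\qquad\tilde x_{m+1}=\sigma(\tilde x_m-e_m)/\sqrt2.\tag{A.9}$$

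By induction, given either value of $\sigma$, the vector $\tilde x_m$ is $N(0,I_n)$ and independent of $\nu_0,\dots,\nu_{m-1}$, and the $\nu_m$ are independent $N(0,2I_n)$. The data $(y_m,v_m)$ are fixed functions of the $\nu_m$. They are therefore independent of $\sigma$.

Also $E|\hat x_m^\pm|^2=(2^m-1)n$, so $E|v_m|^2\le2^mn$. By Markov's inequality, with probability at least $0.9$,

$$|\xi|^2\le20n,\qquad\sum_m|v_m|^2\le40\cdot2^Mn.\tag{A.10}$$

Although the data do not reveal $\sigma$, the innovations $e_m$ do. By (A.9),

$$S=\sum_{m<M}e_m^T\nu_{m+1}=-\frac\sigma{\sqrt2}\sum_{m<M}|e_m|^2+\frac\sigma{\sqrt2}\sum_{m<M}e_m^T\tilde x_m+\sum_{m<M}e_m^Te_{m+1}.$$

The last two sums have mean zero and variance $nM$. If $M$ exceeds an absolute constant, Chebyshev's inequality shows that, with probability at least $0.95$,

$$\sigma S\le-nM/2,\qquad\sum_{m<M}|\nu_{m+1}|^2\le4nM.\tag{A.11}$$

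Let $\hat e_m$ be any functions of the data, and put $\hat S=\sum_{m<M}\hat e_m^T\nu_{m+1}$. Independence gives $P(\sigma\hat S\ge0)\ge1/2$. On this event, (A.11) and Schwarz's inequality imply

$$\sum_{m<M}|\hat e_m-e_m|^2\ge nM/16.\tag{A.12}$$

We now realize (A.8) in the form (2.1). Index the components of a block by $0\le i<n$, and put $\Xi(z)=\sum_i\xi_iz^i$. Inputs not specified below are zero.

**Case (i).** Let $M$ be the largest odd integer with $240\cdot2^Mn\le N$, and let $a^2=80n$. Take

$$G_0(z)=\big(a^{-1}z\,\Xi(z)(1+\sigma\sqrt2\,z^n),\ \ \sigma z/2\big),$$

$$u_1(2kn)=a2^k\quad(0\le2k<M),\qquad u_2(mn+i)=2v_{m,i}.$$

Then $y(mn+i+1)=y_{m,i}$, and all later outputs are pure noise. The feedback is causal, since $v_m$ uses only outputs up to time $mn$. On the event (A.10),

$$\|G_0\|_2^2=3|\xi|^2/a^2+1/4\le1,\qquad\|u\|^2\le240\cdot2^Mn\le N.$$

**Case (ii).** Put $a^2=80\cdot2^Mn$, where $M$ is the largest integer for which $51a^4\le N$. Let $T=(M+1)n$ and $t_0=N-2T$. Take

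$$G_0(z)=\frac{\sigma z}{10a}+\frac{z^{T+1}\Xi(z)}a\sum_{m=0}^M(\sigma\sqrt2\,z^n)^m,$$

$$u(t_0)=a,\qquad u(t_0+T+mn+i)=10a\,v_{m,i}.$$

These models have length $2T\le N/2$ and span a space of dimension at most $2n+1$. Let $\mathcal M$ be its unit ball.

The response of the second term of $G_0$ to the feedback begins after time $N$. Hence $y(t_0+T+mn+i+1)=y_{m,i}$. All other outputs are pure noise, except

$$y(t_0+1)=\sigma/10+e(t_0+1).$$

The data distributions for the two signs therefore have total variation distance less than $0.1$, and $P(\sigma\hat S\ge0)\ge0.45$. On the event (A.10) we have $\|G_0\|_2\le1$ and $\|u\|^2\le a^2+50a^4\le N$.

**Conclusion.** In either case, modify the regulator so that it gives zero input from the first instant at which the energy would exceed $N$. On the event (A.10) this does not change the data, and $G_0\in\mathcal M$.

For any method take $\hat e=y-\hat Gu$, so that $\|\hat e-e\|^2=ND_N(\hat G)$. The events (A.10), (A.11) and $\sigma\hat S\ge0$ hold together with probability at least $0.3$. By (A.12),

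$$\sup_{G_0\in\mathcal M}ED_N(\hat G)\ge0.3\,\frac{nM}{16N}.$$

If the constant $C$ in the theorem is large enough, $M$ is large enough for (A.11). Moreover $M\ge c\log(N/n)$ in case (i) and $M\ge c\log(N/n^2)$ in case (ii). □
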